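\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\interior}{\operatorname{Int}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\Zr}{Z_{\mathrm{reg}}}
\newcommand{\Zx}{Z_{\times}}

\title[Two obstructions to localized local controllability]{For tame analytic systems, localized local controllability has only two obstructions}
\author{Claude}
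\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A control system is localized locally controllable if, from every state, a neighborhood can be reached along trajectories that stay as close to that state as we wish. We characterize this property for analytic systems that are tame: either the control set is bounded and subanalytic, or it is semialgebraic and the dynamics is polynomial in the control. No symmetry is assumed. The property holds if and only if the Lie algebra rank condition holds and there is no piece of analytic hypersurface along which all admissible velocities point weakly to the same side. We deduce that it is decidable for polynomial systems with semialgebraic data over $\mathbb Q$. When a tame system has the property, paths of bounded length in a compact set can be followed within $\eps$ at a cost polynomial in $1/\eps$.
\end{abstract}

\maketitle

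\noindent{\small\textbf{Keywords:} localized local controllability, Chow--Rashevskii theorem, decidability, motion planning}

\section{Introduction}

Let $M$ be a connected real-analytic manifold of dimension $n\ge1$, and consider the control system
\begin{equation}\label{sys}\tag{C}
\dot x=F(x,u(t)),\qquad x\in M,\quad u(t)\in U,
\end{equation}
where $U\subset\R^m$ is nonempty and $F$ is analytic on a neighborhood of $M\times\cl U$. We set $f_u=F(\cdot,u)$ and $\F=\{f_u\mid u\in U\}$. We call \eqref{sys} \emph{tame} if
\begin{itemize}
\item $U$ is bounded and subanalytic, or
\item $U$ is semialgebraic and $F$ is polynomial in $u$.
\end{itemize}
Finite families of analytic vector fields are tame, and so are analytic control-affine systems with unconstrained, one-sided or box-constrained inputs. Controls may be piecewise constant, or measurable and bounded. All our statements hold for both classes.

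For an open set $\Omega\ni x$, let $\A_{x,\Omega}$ be the set of endpoints of the trajectories that start at $x$ and stay in $\Omega$. The system is \emph{controllable in $\Omega$} if $\A_{x,\Omega}=\Omega$ for all $x\in\Omega$, and \emph{controllable} if this holds for $\Omega=M$. It is \emph{localized locally controllable} (L-locally controllable) \emph{at $x$} if
\[
x\in\interior\A_{x,\Omega}\qquad\text{for every open }\Omega\ni x,
\]
and \emph{small-time locally controllable} (ST-locally controllable) \emph{at $x$} if, for every $T>0$, a neighborhood of $x$ can be reached from $x$ within time $T$. When no point is named, the property is required at every point.

This terminology is that of Boscain, Cannarsa, Franceschi and Sigalotti \cite{BCFS}. They prove that even the weakest form of local controllability, if it holds at every point, implies controllability (see also Grasse \cite{Gra85,Gra95}). They also point out that such a hypothesis is hard to check, since the available tests mostly concern equilibria.

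Among the local notions, L-local controllability is the one that governs motion planning: it amounts to saying that the system can go wherever a free point can go, whatever the obstacles. For symmetric analytic systems ($\F=-\F$), the theorems of Chow--Rashevskii and Nagano show that it is equivalent to the \emph{rank condition} $\Lie_x\F=T_xM$ for all $x\in M$ (see \cite{AS,Nag}). Our purpose is to remove the symmetry assumption.

A second obstruction then appears. A \emph{one-way hypersurface} is a nonempty set $S=\{x\in W\mid h(x)=0\}$, where $h$ is analytic on an open set $W\subset M$, such that
\[
dh(x)\neq0\quad\text{and}\quad \langle dh(x),f_u(x)\rangle\ge0\qquad\text{for all }x\in S,\ u\in U .
\]
The set $W$ may be arbitrarily small. We prove that there is no third obstruction.

\begin{theorem}\label{t:main}
For a tame system \eqref{sys}, the following are equivalent:
\begin{enumerate}[\rm(a)]
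\item \eqref{sys} is L-locally controllable;
\item \eqref{sys} is controllable in every connected open subset of $M$;
\item \eqref{sys} satisfies the rank condition and has no one-way hypersurface.
\end{enumerate}
\end{theorem}

Neither analyticity nor tameness can be dropped (Example~\ref{e:sharp}). Although (c) refers to all analytic functions $h$, it reduces to a finite test, Proposition~\ref{p:test} below. Call \eqref{sys} \emph{polynomial} if $M$ is a semialgebraic analytic submanifold of some $\R^d$, $U$ is semialgebraic, $F$ is the restriction of a polynomial map, and these data are given by polynomials with rational coefficients.

\begin{theorem}\label{t:dec}
There is an algorithm that decides whether a polynomial system is L-locally controllable. It also decides whether the system is L-locally controllable at a dense set of points and, if so, whether it is controllable.
\end{theorem}

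Local controllability is a qualitative property, but for tame systems it implies a quantitative one. If a piecewise constant control takes the values $u_1,\dots,u_k$ for times $t_1,\dots,t_k$, define its \emph{cost} as $\sum_i(1+t_i+|u_i|)$. The cost bounds the number of switchings, the duration and the amplitude.

\begin{theorem}\label{t:cost}
Let \eqref{sys} be tame and L-locally controllable. Fix a Riemannian metric and a compact set $Q\subset M$. There exist $N,\eps_0>0$ with the following property. For every $\eps\in(0,\eps_0)$ and every path $\gamma$ in $Q$ of finite length $\ell$, there is a piecewise constant control of cost at most $(1+\ell)\eps^{-N}$ whose trajectory has the same endpoints as $\gamma$ and, after reparametrization, is uniformly $\eps$-close to $\gamma$.
\end{theorem}

These results do not give a criterion for local controllability at one prescribed point. They do give one at almost every point (Remark~\ref{r:ae}). When $U$ is finite, the same criterion characterizes ST-local controllability at almost every point (Appendix~\ref{app}).

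\subsection*{Key steps of the proof of Theorem~\ref{t:main}}
We collect, by recursion, the directions in which the system can move both ways. Let $K(x)\subset T_xM$ be the set of nonnegative linear combinations of the vectors $f_u(x)$. Set $M_0=M$ and $D_0=0$. Suppose that $D_j$ is a $C^2$ distribution of locally constant rank on an open set $M_j$, and let $[D_j,D_j](x)$ be the span at $x$ of the brackets of its local sections. For $x\in M_j$ define
\begin{equation}\label{rec}
K_j(x)=\cl\big(K(x)+D_j(x)+[D_j,D_j](x)\big),\qquad D_{j+1}(x)=K_j(x)\cap(-K_j(x)).
\end{equation}
Let $M_{j+1}$ be the set of points of $M_j$ near which $D_{j+1}$ is $C^2$ and has constant rank. We stop after $n$ steps and put
\[
G=\{x\in M_n\mid D_n(x)=T_xM\},\qquad Z=M\setminus G .
\]
The set $G$ is open. We call its points \emph{free}.

A relatively closed subset $C$ of an open set $\Omega$ is \emph{invariant in $\Omega$} if $\A_{x,\Omega}\subset C$ for all $x\in C$. The first lemma says that such a set has no boundary at free points.

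\begin{lemma}\label{l:free}
If $C$ is invariant in $\Omega$, then $C\cap G$ is open.
\end{lemma}

The second says that, outside a null set, the recursion misses nothing.

\begin{lemma}\label{l:mono}
Let \eqref{sys} be tame. For almost every $x\in Z$ there is an analytic function $h$ on a neighborhood of $x$ such that $dh\ne0$ and $\langle dh,f_u\rangle\ge0$ on that neighborhood, for all $u\in U$.
\end{lemma}

Here and below, null sets are those of $n$-dimensional Lebesgue measure zero in charts. If there is no one-way hypersurface, Lemma~\ref{l:mono} forces $Z$ to be null. The dynamics on $Z$ may be very complicated, but we never have to analyze it. The rank condition lets us leave $Z$ and return to it, and only the codimension-one part of $Z$ can block the way. Let $\Zr$ be the set of points of $Z$ near which $Z$ is a $C^1$ hypersurface. Let $\Zx$ be the set of $q\in\Zr$ such that $F(q,U)$ meets both open half-spaces bounded by $T_qZ$.

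\begin{proposition}\label{p:test}
For a tame system, the conditions of Theorem~\ref{t:main} are equivalent to
\begin{enumerate}[\rm(d)]
\item the rank condition holds and $\dim(Z\setminus\Zx)\le n-2$.
\end{enumerate}
\end{proposition}

The set $Z\setminus\Zx$ is subanalytic, and we put $\dim\emptyset=-\infty$.

\medskip
Several ingredients are classical. Enlarging a system by convex combinations, limits and brackets is the method of Jurdjevic and Kupka \cite{JK}. The largest subspace of a cone is used in the same spirit by Veliov and Krastanov \cite{VK} and in the theory of Lie semigroups \cite{HHL}. The treatment of brackets in Lemma~\ref{l:free} follows Bony \cite{Bon}, and Lemma~\ref{l:mono} is a one-sided analogue of Carath\'eodory's inaccessibility theorem \cite{Car}. What we add is that, for tame systems, this enlargement terminates and gives a necessary and sufficient condition once it is combined with a check in codimension one.

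Hypersurfaces were studied as obstructions to controllability by Hunt \cite{Hun} for systems with $n-1$ inputs, and Davydov \cite{Dav} describes local controllability for generic systems on surfaces. For local or global controllability with drift, in any dimension, there are many sufficient conditions (see, e.g., \cite{Sus,CDHP,BP}). We know of no earlier characterization of L-local controllability in the present generality. Sontag \cite{Son} showed that controllability is NP-hard for a class of systems in which the rank condition is easy to check. Sharp versions of Theorem~\ref{t:cost}, for other cost functions, are known for driftless systems \cite{Jea01} and for control-affine systems whose controlled fields are bracket generating \cite{JP}. Our exponent $N$ is not explicit.

\section{On the two obstructions}\label{s:ex}

The following examples illustrate the criterion and the role of its hypotheses. We write $\partial_i$ for $\partial/\partial x_i$.

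\begin{example}[Unconstrained control-affine systems]
Let $F=g_0+\sum_{i=1}^m u_ig_i$ with $U=\R^m$, and consider the analytic set
\[
\Sigma=\{x\in M\mid\Lie_x\{g_1,\dots,g_m\}\ne T_xM\}.
\]
Then \emph{the system is L-locally controllable if and only if $g_0,\dots,g_m$ satisfy the rank condition and $\dim\Sigma\le n-2$.}

Indeed, $g_1,\dots,g_m$ are tangent to any one-way hypersurface, which therefore lies in $\Sigma$. Conversely, if $\dim\Sigma\ge n-1$, these fields are tangent to some analytic hypersurface $\{h=0\}$. When $\Sigma=M$, this follows from the Frobenius theorem at a point of maximal rank. Otherwise we take a smooth piece of $\Sigma$, since the flows of $g_1,\dots,g_m$ preserve $\Sigma$. After possibly changing the sign of $h$, we have $\langle dh,g_0\rangle\ge0$ on an open part of the hypersurface, and that part is one-way. Theorem~\ref{t:main} gives the claim. For $\dot x=Ax+Bu$ we recover the condition that $B$ be onto, found in \cite{BCFS}.
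\end{example}

\begin{example}[Cones and brackets must alternate]
In $\R^5$ take the six fields
\[
\pm\partial_1,\qquad\pm(\partial_2+x_1\partial_3),\qquad\partial_3\pm(\partial_4+x_1\partial_5).
\]
Here $D_1=\spa\{\partial_1,\partial_2+x_1\partial_3\}$, whose iterated brackets span only $\spa\{\partial_1,\partial_2,\partial_3\}$. The last two fields are opposite modulo this space, so $D_2=\spa\{\partial_1,\partial_2,\partial_3,\partial_4+x_1\partial_5\}$. Then $D_3=\R^5$, and the system is L-locally controllable.
\end{example}

\begin{example}[L everywhere and ST nowhere]\label{e:heis}
In $\R^3$ consider
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2+u_1^2+u_2^2,\qquad |u|\le1 .
\]
The cone $K(x)$ contains no line, but its closure is the half-space $\{dx_3-x_1dx_2\ge0\}$. So $D_1$ is a contact distribution, $D_2=\R^3$, and the system is L-locally controllable. Thus the closure in \eqref{rec} is needed.

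On the other hand, if $(x_1,x_2)$ returns to its initial value at a time $T\le2$, then
\[
x_3(T)-x_3(0)=\int_0^T\big((x_1-x_1(0))u_2+|u|^2\big)\,dt\ge\Big(1-\frac T2\Big)\int_0^T|u|^2dt\ge0 .
\]
Hence the system is ST-locally controllable at no point. In the example of \cite{BCFS} separating the two notions, the ST property fails at a single point.
\end{example}

\begin{example}[Density of free points is not enough]
The fields $\pm\partial_1$, $\pm x_2\partial_2$, $\partial_2$ satisfy the rank condition in $\R^2$, and $G=\{x_2\ne0\}$. The line $Z=\{x_2=0\}$ is one-way.
\end{example}

\begin{example}[Analyticity and tameness are needed]\label{e:sharp}
Let $\Gamma\subset\R^2$ be the graph of a $1$-Lipschitz function that vanishes at $0$ and is $C^1$ on no interval. Let $\beta\ge0$ be a smooth function whose zero set is $\Gamma$. The fields $\partial_2\pm\partial_1$ and $-\beta\partial_2$ satisfy the rank condition. Off $\Gamma$ they positively span $\R^2$, so a one-way curve would lie in $\Gamma$. Hence there is none, even of class $C^1$. Yet no trajectory leaves the closed region above $\Gamma$.

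The same happens on $M=(-1,1)^2$ if $-\beta\partial_2$ is replaced by the fields $(|x-c|^2-r^2)\partial_2$, with $c\in[-1,1]^2$ and $0\le r\le\operatorname{dist}(c,\Gamma)$. This gives a counterexample in which $F$ is a polynomial map and $U$ is compact, but not subanalytic.
\end{example}

\section{Proofs}

From now on \eqref{sys} is tame.

\subsection{Preliminaries}\label{s:pre}
We denote by $e^{tX}$ the local flow of a vector field $X$.

\subsubsection*{Definable sets}
\emph{Definable} means globally subanalytic, that is, definable in the o-minimal structure $\R_{\mathrm{an}}$. We use the following facts \cite{DM}.
\begin{enumerate}[(D1)]
\item A set described by a first-order formula in terms of definable sets is definable. A definable family of nonempty sets has a definable selection.
\item Finitely many definable sets admit a compatible finite stratification by definable analytic submanifolds. A definable map on an open set is analytic outside a closed definable set of smaller dimension.
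\item The finite members of a definable family of sets have bounded cardinality.
\item A positive definable function of $\eps>0$ lies between $\eps^a$ and $\eps^{-a}$ for small $\eps$, for some integer $a\ge1$.
\end{enumerate}
By a \emph{coordinate ball} $B$ we mean an open ball in an analytic chart whose domain contains $\cl B$. By tameness, $F$ is definable on $B\times U$.

We claim that $M_j\cap B$ is definable and dense in $B$, and that $D_j$ is definable on it. Suppose that this holds for $j$. Let $\Pi_j(x)$ be the orthogonal projection onto $D_j(x)$, and let
\begin{equation}\label{frame}
X_i(x)=\Pi_j(x)e_i ,
\end{equation}
where $(e_i)$ is the canonical basis. Every section $X$ of $D_j$ equals $\sum_i\langle X,e_i\rangle X_i$. So $K_j(x)$ is the closure of the set of nonnegative combinations of the vectors
\begin{equation}\label{gens}
f_u(x),\qquad\pm X_i(x),\qquad[X_i,X_l](x).
\end{equation}
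By Carath\'eodory's theorem for cones, combinations of $n$ of these vectors suffice. Hence $K_j$ and $\Pi_{j+1}$ are definable. So is $M_{j+1}\cap B$, the set near which $\Pi_{j+1}$ is $C^2$, and it is dense by (D2). This proves the claim. It follows that the traces on $B$ of $G$, $Z$, $\Zr$ and $\Zx$ are definable.

\subsubsection*{Invariant sets}
Let $C$ be relatively closed in an open set $\Omega$. An \emph{exterior normal} to $C$ at $y\in C$ is a covector $p=d\varphi(y)$, where $\varphi$ is smooth and $\varphi|_C$ has a local maximum at $y$. The Nagumo--Bony theorem states that a $C^1$ vector field $X$ on $\Omega$ preserves $C$ in forward time if and only if $\langle p,X(y)\rangle\le0$ for all $y\in C$ and all exterior normals $p$ at $y$. If this holds for every $f_u$, then $C$ is invariant in $\Omega$, also for measurable controls (see \cite{Bon} and \cite[Chapter~4]{CLSW}).

\subsubsection*{The rank condition}
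Nagano's theorem \cite{Nag} states that $M$ is partitioned into connected immersed analytic submanifolds, the \emph{orbits}, whose tangent space at $x$ is $\Lie_x\F$. Trajectories stay in their orbit, and a small embedded piece of an orbit is invariant in a suitable open set.

Krener's theorem (\cite{Kre}, \cite[Chapter~8]{AS}) states that, under the rank condition, for all $x\in M$ and $\eps>0$ there are $g_1,\dots,g_n\in\F$ such that
\begin{equation}\label{kre}
(t_1,\dots,t_n)\mapsto e^{t_ng_n}\circ\dots\circ e^{t_1g_1}(x)
\end{equation}
has rank $n$ at some point of $(0,\eps)^n$. The same holds for $-\F$.

\begin{remark}\label{r:dense}
Assume the rank condition. Then every nonempty invariant set has nonempty interior. Moreover, if the only nonempty invariant set in $\Omega$ is $\Omega$, then \eqref{sys} is controllable in $\Omega$ with piecewise constant controls. The argument is the one used in \cite{BCFS}. Let $A$ be the set of points reached from $x$ in $\Omega$ with such controls. By continuity of the flows, the closure of $A$ in $\Omega$ is invariant, so $A$ is dense in $\Omega$. For any $y\in\Omega$, the set of points that can be steered to $y$ in $\Omega$ with such controls has nonempty interior by Krener's theorem. It therefore meets $A$.
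\end{remark}

\subsection{Invariant sets at free points}

\begin{proof}[Proof of Lemma~\ref{l:free}]
We show by induction on $j$ that every exterior normal to $C$ at a point $y\in C\cap M_j$ vanishes on $D_j(y)$. This is trivial for $j=0$.

Suppose that it holds for $j$. By the Nagumo--Bony theorem, the flows of local $C^2$ sections $X,Y$ of $D_j$ preserve $C$ in both time directions. Let $p$ be an exterior normal at $y\in C\cap M_j$. For small $s$ the point
\[
e^{-sY}\circ e^{-sX}\circ e^{sY}\circ e^{sX}(y)=y+s^2[X,Y](y)+o(s^2)
\]
lies in $C$. Hence $\langle p,[X,Y](y)\rangle\le0$, and exchanging $X$ and $Y$ gives equality. Since $C$ is invariant, we also have $p\le0$ on $K(y)$. Therefore $p\le0$ on $K_j(y)$, and $p$ vanishes on the subspace $D_{j+1}(y)\subset K_j(y)$. This completes the induction.

In particular, $C$ has no nonzero exterior normal at a point of $G$. So every smooth vector field on $\Omega\cap G$ preserves $C\cap G$, and this set is open.
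\end{proof}

\subsection{Monotone functions at the other points}

\begin{proof}[Proof of Lemma~\ref{l:mono}]
Fix a coordinate ball $B$. The set $B\setminus M_{n+1}$ is definable and has empty interior, so it is null. Near a point of $M_{n+1}$ the distributions
\[
D_0\subset D_1\subset\dots\subset D_{n+1}
\]
have constant ranks between $0$ and $n$. Two consecutive ones must coincide, and by \eqref{rec} all the later ones then coincide with them. Thus $D_{n+1}=D_n$ on $M_{n+1}$.

This has two consequences. First, $D_n$ is involutive there, because $[D_n,D_n]\subset D_{n+1}$. Second, $D_n(x)$ is the largest subspace of the closed convex cone $K_n(x)$. By the bipolar theorem, the dual cone
\[
K_n(x)^*=\{p\in T_x^*M\mid p\ge0\text{ on }K_n(x)\}
\]
spans the annihilator $D_n(x)^\perp$.

Let $W$ be the open subset of $B\cap M_{n+1}$ where $D_n$ has a given corank $k\ge1$. By (D1), we can choose on $W$, definably, a basis $\omega_1(x),\dots,\omega_k(x)$ of $D_n(x)^\perp$ made of elements of $K_n(x)^*$. By (D2), the forms $\omega_i$ are analytic near almost every $x\in W$.

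Fix such an $x$. The analytic Frobenius theorem gives $k$ analytic first integrals of $D_n$ near $x$ with independent differentials. Let $h$ be their linear combination with $dh(x)=\sum_i\omega_i(x)$. Near $x$ we can write $dh=\sum_ia_i\omega_i$, where the $a_i$ are continuous and $a_i(x)=1$. Where all the $a_i$ are positive, $dh$ is a nonzero element of $K_n^*$. Since every $f_u$ takes its values in $K_n$, the lemma follows.
\end{proof}

\begin{remark}\label{r:ae}
By Lemma~\ref{l:free}, a small piece of orbit through a free point is open. So the rank condition holds on $G$. Lemma~\ref{l:free} and Remark~\ref{r:dense} then show that \eqref{sys} is controllable in every connected open subset of $G$. On the other hand, \eqref{sys} is L-locally controllable at no point of a neighborhood given by Lemma~\ref{l:mono}. Consequently, \emph{for almost every $x\in M$, the system is L-locally controllable at $x$ if and only if $x$ is free}. It also follows that the system is L-locally controllable at a dense set of points if and only if $G$ is dense.
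\end{remark}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{t:main} and Proposition~\ref{p:test}]
Clearly (b) implies (a).

\emph{(a) implies (c).} If the rank condition fails at $x$, a piece of the orbit of $x$ is invariant in a neighborhood of $x$ and has empty interior. If $\{h=0\}\subset W$ is one-way, then $\{h\ge0\}$ is invariant in $W$ by the Nagumo--Bony theorem, and it is not a neighborhood of any point of $\{h=0\}$. In both cases (a) fails.

\emph{(c) implies (d).} The level sets of a function given by Lemma~\ref{l:mono} are one-way. Hence $Z$ is null, and $\dim Z\le n-1$. Suppose that $Z\setminus\Zx$ has dimension $n-1$ in some coordinate ball, and stratify $Z$ there compatibly with $\Zx$. Some stratum of dimension $n-1$ is disjoint from $\Zx$. Having maximal dimension, it is open in $Z$, so it lies in $\Zr$.

Write a piece of this stratum as $S=\{h=0\}$, with $h$ analytic and $dh\ne0$. At no point of $S$ do the numbers $\langle dh,f_u\rangle$, $u\in U$, take both signs. If they all vanish on $S$, then $S$ is one-way. Otherwise, after possibly changing the sign of $h$, one of them is positive on a nonempty open part of $S$. All of them are nonnegative on that part, which is therefore one-way. Both cases contradict (c).

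\emph{(d) implies (b).} The set $\Zx$ is open in $Z$, so $E=Z\setminus\Zx$ is closed. Locally, $E$ is a finite union of submanifolds of codimension at least $2$. If $\Omega$ is open and connected, then $\Omega\setminus E$ is therefore connected and dense in $\Omega$.

Let $C\ne\emptyset$ be invariant in $\Omega$. We claim that $C\setminus E$ is open. By Lemma~\ref{l:free}, $C$ contains every connected open subset of $\Omega\cap G$ that it meets. So it suffices to consider a point $q\in C\cap\Zx$. Choose a neighborhood $W\subset\Omega$ of $q$ that $Z$ cuts into two connected sides, both contained in $G$. By the definition of $\Zx$, each side is entered from $q$ by an integral curve of a field of $\F$. So $C$ meets both sides, and hence contains them. Thus $W\subset C$, which proves the claim.

Since $C$ has nonempty interior, $C\setminus E$ is a nonempty open and closed subset of $\Omega\setminus E$. It follows that $C=\Omega$, and Remark~\ref{r:dense} gives (b).
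\end{proof}

\section{Decidability and cost}

\subsection{The algorithm}
Suppose that $G$ is dense, and call its connected components \emph{chambers}. Draw an arrow from a chamber $P$ to a chamber $P'$ if an integral curve of some $f_u$ passes from $P$ to $P'$, crossing $Z$ transversally at a point of $\Zr$.

\begin{lemma}\label{l:graph}
If $G$ is dense, then \eqref{sys} is controllable if and only if the rank condition holds and the directed graph of chambers is strongly connected.
\end{lemma}

\begin{proof}
Assume the two conditions. A nonempty invariant set in $M$ has nonempty interior, so it meets a chamber. By Lemma~\ref{l:free}, it contains every chamber that it meets. Following the arrows, we see that it contains all chambers, so it equals $M$. We conclude by Remark~\ref{r:dense}.

Conversely, the rank condition is necessary by Nagano's theorem. If the graph is not strongly connected, there is a nonempty proper set of chambers that no arrow leaves. Let $V$ be their union, and let $C=\cl V\ne M$. The closed set $E'=Z\setminus\Zr$ has dimension at most $n-2$. Near a boundary point of $C$ outside $E'$, the set $C$ is one closed side of $\Zr$, and no $f_u$ points strictly out of it. By the Nagumo--Bony theorem, $C\setminus E'$ is invariant in $M\setminus E'$.

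Fix $u\in U$. The points whose $f_u$-trajectory meets $E'$ form a null set, since this set is the image under the flow of a subset of $\R\times E'$. So almost every point of $V$ remains in $C$ under the forward flow of $f_u$. By continuity, every point of $C$ does. Hence $C$ is invariant in $M$, and \eqref{sys} is not controllable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dec}]
We use effective quantifier elimination over the reals, and the algorithms that compute sample points, dimensions and connected components of semialgebraic sets \cite{BPR}.

The rank condition is handled by a standard Noetherian argument. View the $f_u$ as polynomial vector fields on $\R^d$. They span a finite-dimensional space. We find a basis, with real algebraic coefficients, by asking repeatedly for a $u\in U$ such that $f_u$ is outside the span of the fields already found. Let $\mathcal L_k$ be the module over the polynomial ring generated by the brackets of length at most $k$ of this basis. The increasing sequence $(\mathcal L_k)$ stabilizes, and Gr\"obner bases detect the first $k$ with $\mathcal L_{k+1}=\mathcal L_k$. By the Leibniz rule, this $\mathcal L_k$ contains all the iterated brackets. The rank condition thus concerns finitely many known polynomial fields, and it is a first-order sentence.

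Next, the description of $D_j$ and $M_j$ in Section~\ref{s:pre} consists of explicit first-order formulas. We use it with the orthogonal projections of $\R^d$, computing derivatives in the charts of $M$ given by coordinate projections. We obtain semialgebraic descriptions of $G$ and $Z$. We obtain one of $\Zr$ as well: it is the set of points near which $Z$ is a $C^1$ graph over an open subset of a coordinate $(n-1)$-plane. This gives $\Zx$, and then the dimension of $Z\setminus\Zx$. By Proposition~\ref{p:test}, L-local controllability is decided.

By Remark~\ref{r:ae}, the second question asks whether $G$ is dense, which is a first-order sentence. If it is dense, we compute the finitely many chambers. There is an arrow from $P$ to $P'$ exactly when, for some $q\in\Zr$ and $u\in U$, we have $f_u(q)\notin T_qZ$, and the vectors $-f_u(q)$ and $f_u(q)$ lie in the tangent cones at $q$ of $P$ and $P'$, respectively. This is again a first-order sentence, and Lemma~\ref{l:graph} decides controllability.
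\end{proof}

\subsection{The cost of following a path}
Assume that \eqref{sys} is L-locally controllable, so that (d) holds. We work in a coordinate ball $B=B(0,3)$ and consider the compact sets
\[
B_\eps=\{x\in B\mid B(x,\eps)\subset B\cap G\}.
\]
The threshold meant by ``small'', and the constants in $O(\cdot)$, depend only on the system and the chart. We first prove a quantitative form of Lemma~\ref{l:free}.

\begin{lemma}\label{l:step}
For $j=0,\dots,n$ there are integers $N_j,N_j'\ge2$ such that the following holds for small $\eps$. If $x\in B_\eps$, $v\in D_j(x)$ and $|v|\le1$, then a control of cost at most $\eps^{-N_j'}$ steers $x$, inside $B(x,\eps)$, to within $\eps^{N_j+1}$ of $x+\eps^{N_j}v$.
\end{lemma}

\begin{proof}
For $j=0$ the empty control works. Assume the statement for some $j<n$, and let $X_i$ be the fields \eqref{frame}, so that $|X_i|\le1$. Consider the numbers $R\ge1$ with the following two properties.
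\begin{enumerate}[(i)]
\item The $C^2$ norms of the $X_i$ on $B_{\eps/2}$ are at most $R$.
\item For all $x\in B_\eps$ and $v\in D_{j+1}(x)$ with $|v|\le1$, there are $\lambda_1,\dots,\lambda_n\in[0,R]$ and fields $Y_1,\dots,Y_n$ from the list \eqref{gens} such that
\[
\Big|v-\sum_{k=1}^n\lambda_kY_k(x)\Big|<\frac\eps2 ,
\]
and each $f_u$ that is used satisfies $|u|\le R$ and $\|f_u\|_{C^2(B)}\le R$.
\end{enumerate}
Such numbers exist for each $\eps$, because the pairs $(x,v)$ form a compact set and a choice made for one pair works for nearby pairs. Their infimum is a definable function of $\eps$. By (D4), we can take $R=\eps^{-a}$ for small $\eps$. Set
\[
N_{j+1}=10a+3,\qquad t=\eps^{N_{j+1}},\qquad\eta=t^2,
\]
and fix $(x,v)$ as in (ii).

We first imitate the flow of $X_i$. Let $z\in B(x,\eps/4)$ and $0<|s|\le\sqrt{Rt}$. Divide $s$ into $q=\lceil|s|\eta^{-N_j}\rceil$ equal steps $\sigma$. The induction hypothesis, used with $\eta$ in place of $\eps$, steers the current point $w$ to within $\eta^{N_j+1}$ of $w+\sigma X_i(w)$. The point reached is within
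\[
\eta^{N_j+1}+R\sigma^2\le2\eta^{N_j+1}
\]
of $e^{\sigma X_i}(w)$. By Gronwall's lemma, the accumulated error never exceeds $2q\eta^{N_j+1}e^{R|s|}\le\eta$. The trajectory stays within $|s|+2\eta$ of $z$, hence in $B(x,\eps/2)\subset B_{\eps/2}\subset B_\eta$, where the estimates apply. So we reach $e^{sX_i}(z)$ up to an error $\eta$, at a cost at most $\eta^{-N_j-N_j'}$.

Starting from $x$, we now make one move for each $k=1,\dots,n$. If $Y_k=f_u$, we follow it for the time $t\lambda_k$. If $Y_k=\pm X_i$, we imitate its flow for that time. If $Y_k=[X_i,X_l]$, we imitate the four flows in
\[
e^{-sX_l}\circ e^{-sX_i}\circ e^{sX_l}\circ e^{sX_i}(z)=z+s^2[X_i,X_l](z)+O(R^3s^3),\qquad s=\sqrt{t\lambda_k}.
\]
The whole trajectory stays within $O(R^{3/2}t^{1/2})=o(\eps)$ of $x$, and the $Y_k$ are $O(R^2)$-Lipschitz there. In each of the three cases, the displacement is therefore $t\lambda_kY_k(x)+O(R^5t^{3/2})$. Since $R^5t^{1/2}=\eps^{3/2}$, the endpoint is within
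\[
\eps t/2+O(\eps^{3/2}t)\le\eps t
\]
of $x+tv$. The cost is at most $n(4\eta^{-N_j-N_j'}+2+R)$, which is bounded by a power of $1/\eps$.
\end{proof}

Since $D_n=\R^n$ on $G$, the lemma has the following consequence.
\begin{enumerate}[(S)]
\item There is $N''$ such that, for small $\eta$, if a segment $[z,z']$ lies in $B_{2\eta}$, then a control of cost at most $\eta^{-N''}$ steers $z$ into $B(z',\eta)$, staying within $2\eta$ of the segment.
\end{enumerate}
Indeed, mark $O(\eta^{-N_n})$ points along the segment, with consecutive points at most $\eta^{N_n}/2$ apart. From within $\eta^{N_n+1}$ of one of them, the lemma leads to within $\eta^{N_n+1}$ of the next.

We next allow the segment to cross $Z$.

\begin{lemma}\label{l:cross}
There is $N$ such that the following holds for small $r$. For all $a,b\in\bar B(0,2)$, some trajectory of cost at most $r^{-N}$ goes from a point of $B(a,r)$ to a point of $B(b,r)$ inside the open $r$-neighborhood $T$ of $[a,b]$.
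\end{lemma}

\begin{proof}
Let $0<\delta<r<1$. A \emph{route of margin $\delta$} is a sequence $z_0,\dots,z_k$, with $|z_0-a|<r/2$ and $|z_k-b|<r/2$, in which every pair $(z_i,z_{i+1})$ is of one of two types.
\begin{enumerate}[(I)]
\item The closed $\delta$-neighborhood of $[z_i,z_{i+1}]$ lies in $T\cap G$.
\item We have $z_{i+1}=z_i+tf_u(z_i)$, where $u\in U$, $|u|\le1/\delta$ and, with $\Lambda=1+\|f_u\|_{C^1(B)}$,
\[
0<\Lambda t\le1,\qquad\bar B(z_i,\Lambda t+\delta)\subset T,\qquad\bar B(z_{i+1},\Lambda^2t^2+3\delta)\subset T\cap G .
\]
\end{enumerate}

\emph{Routes exist, with $k$ bounded independently of $a,b,r$.} By (d), (D2) and Sard's theorem, there are $a',b'\in G$, arbitrarily close to $a,b$, such that $[a',b']$ meets $Z$ only at points of $\Zx$, and transversally. The number of these points is finite, hence at most a constant $k_0$ by (D3).

Let $q$ be one of them, and let $e$ be the unit direction of the segment. Choose $u$ such that $f_u(q)$ and $e$ point to the same open side of $T_qZ$. For $\tau>0$, replace $[q-\tau e,q+\tau e]$ by the polygon with vertices
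\[
q-\tau e,\qquad z=q-\tau f_u(q),\qquad z'=z+2\tau f_u(z),\qquad q+\tau e .
\]
As $\tau\to0$, the distance from $Z$ to the first and last edges is at least a positive constant times $\tau$, whereas $\Lambda^2(2\tau)^2=o(\tau)$. So, taking first $\tau$ and then $\delta$ small enough, these two edges are of type (I) and $(z,z')$ is of type (II). Doing this at each crossing gives a route with $k\le4k_0+1$. We consider only routes satisfying this bound.

\emph{The margin is polynomial.} Fix $r$. A route for $(a,b)$ remains a route for nearby pairs and for smaller margins. By compactness, some positive margin is available for all $(a,b)$. The supremum of these common margins is a definable function of $r$, since $k$ is bounded. By (D4), for small $r$ we can take $\delta$ to be a fixed power of $r$.

\emph{A route can be followed.} Let $|w-z_i|\le\delta/4$. In case (I), apply (S) with $\eta=\delta/4$ to the segment $[w,z_{i+1}]$. In case (II), first follow $f_u$ for the time $t$. This arc stays in $T$, costs at most $2+1/\delta$, and ends at a point $w'$ with $|w'-z_{i+1}|\le\Lambda^2t^2+2\delta$. Then apply (S) to $[w',z_{i+1}]$. In both cases we arrive within $\delta/4$ of $z_{i+1}$ without leaving $T$. Starting at $z_0$, we end in $B(b,r)$, at a total cost bounded by a power of $1/r$.
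\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cost}]
Choose a finite subfamily of $\F$ that satisfies the rank condition on $\cl B$. The flows of its fields are definable on $\bar B(0,2)$ for times in a small compact interval. By Krener's theorem, for each $x\in\bar B(0,1)$ one of the corresponding maps \eqref{kre} sends $(0,\eps)^n$ onto a set that contains a ball. For fixed $\eps$, the inverse function theorem and compactness show that the radius can be chosen independently of $x$. The supremum of these common radii is definable in $\eps$. By (D4), the radius can be taken to be a fixed power $r\le\eps$ of $\eps$. The same holds in backward time.

Given $x,y\in\bar B(0,1)$, we thus have a ball $B(a,r)$ that is reached from $x$ and a ball $B(b,r)$ that is steered to $y$. The trajectories involved have bounded cost and length $O(\eps)$. Joining the two balls by Lemma~\ref{l:cross}, we steer $x$ exactly to $y$, within $O(\eps)$ of $[x,y]$, at a cost bounded by a power of $1/\eps$.

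Finally, cover $Q$ by the unit balls of finitely many such charts, and cut $\gamma$ into at most $1+\ell/\eps$ arcs of length at most $\eps$. For small $\eps$, each arc lies in one of these balls. Its endpoints are then joined by a trajectory of diameter $O(\eps)$ and of cost bounded by a power of $1/\eps$. We concatenate these trajectories, rescale $\eps$ by a constant factor, and increase the exponent.
\end{proof}

\appendix
\section{Small time when the control set is finite}\label{app}

Example~\ref{e:heis} has a curved set of velocities. With finitely many velocities, the two local notions can differ only on a null set.

\begin{proposition}\label{p:st}
Assume that $U$ is finite, or that $F$ is affine in $u$ and $U$ is a compact polytope. For almost every $x\in M$, the following are equivalent: \eqref{sys} is ST-locally controllable at $x$; it is L-locally controllable at $x$; the point $x$ is free.
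\end{proposition}

We use a version of Chow's theorem with forward arcs only. Its group-theoretic part is known (see \cite{HHL}), and we include the short argument. A \emph{plaque} of an involutive distribution is a leaf of its restriction to a Frobenius chart.

\begin{lemma}\label{l:chow}
Let $g_1,\dots,g_r$ be smooth vector fields near $x$, with sum zero, whose Lie algebra spans a distribution $\Delta$ of constant rank. There is $\alpha>0$ such that any two points $y,y'$ near $x$ in the same plaque of $\Delta$ are joined by a bounded number of forward arcs of the $g_i$, of total duration $O(|y-y'|^\alpha)$.
\end{lemma}

\begin{proof}
Suppose that the brackets of length at most $s$ span $\Delta$. Let $H$ be the free nilpotent Lie group of step $s$ on generators $\xi_1,\dots,\xi_{r-1}$, and put $\xi_r=-\sum_{i<r}\xi_i$. Let $P$ be the semigroup generated by the elements $\exp(t\xi_i)$, $t\ge0$. We show that $P=H$ by induction on $s$, the case $s=1$ being clear.

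Let $H_{s-1}\supset H_s$ be the last two terms of the lower central series. By induction, $PH_s=H$. So for $a\in H$ and $b\in H_{s-1}$ there are $z_1,\dots,z_4\in H_s$ with $az_1,bz_2,a^{-1}z_3,b^{-1}z_4\in P$. The product of the $k$-th powers of these four elements is
\[
(aba^{-1}b^{-1})^{k^2}(z_1z_2z_3z_4)^k\in P\cap H_s .
\]
Since $P$ is invariant under dilations, $P\cap H_s$ is a convex cone in the vector space $H_s$. Letting $k\to\infty$, we see that its closure contains all the commutators $aba^{-1}b^{-1}$. These form a symmetric set that spans $H_s$. A dense convex cone is the whole space, so $H_s\subset P$ and $P=H$.

In particular $\exp(-\xi_i)\in P$. By the Baker--Campbell--Hausdorff formula, $e^{-tg_i}$ therefore agrees up to $O(t^{s+1})$ with a composition of forward flows whose times are proportional to $t\ge0$.

The usual proof of Chow's theorem by commutators of flows (see \cite{Jea14}) gives, in coordinates on the plaque of $y$, a continuous map $v\mapsto y+v+o(|v|)$, with a remainder uniform in $y$. This map is a composition of a bounded number of flows of the $g_i$, with signed times that are continuous in $v$ and of size $O(|v|^{1/s})$. Replacing the backward flows as above keeps the map continuous with values in the plaque, and changes it by $o(|v|)$. Brouwer's theorem completes the proof.
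\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:st}]
Since $U$ is compact, the first property implies the second. The second implies the third almost everywhere, by Remark~\ref{r:ae}. For the remaining implication we may assume that $\F$ is finite, because the vertices of a polytope generate the same cones $K(x)$.

Set $\F_0=\emptyset$ and define recursively, for $y$ near $x$,
\[
\Delta_j(y)=\Lie_y\F_j,\qquad\F_{j+1}=\{f\in\F\mid-f(y)\in K(y)+\Delta_j(y)\}.
\]
By analyticity and (D2), for almost every $x$ the distributions $\Delta_j$ have constant rank near $x$ and the sets $\F_{j+1}$ do not depend on $y$.

Any field that appears with a positive coefficient in a relation $-f(y)\in K(y)+\Delta_j(y)$ is itself in $\F_{j+1}$. Adding these relations gives numbers $\lambda_f(y)>0$ such that
\[
g(y):=-\sum_{f\in\F_{j+1}}\lambda_f(y)f(y)\in\Delta_j(y).
\]
By (D1) and (D2), the $\lambda_f$ can be chosen analytic near almost every $x$. Fix a free point $x$ with all these properties.

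We claim that there is $\alpha_j>0$ such that any two points $y,y'$ near $x$ in the same plaque of $\Delta_j$ are joined by a trajectory of \eqref{sys} of duration $O(|y-y'|^{\alpha_j})$. This is trivial for $j=0$. To pass from $j$ to $j+1$, apply Lemma~\ref{l:chow} to $g$ and the fields $\lambda_ff$, whose Lie algebra spans $\Delta_{j+1}$. An arc of $\lambda_ff$ is a reparametrized arc of $f$. An arc of $g$ lies in a plaque of $\Delta_j$, so the induction hypothesis replaces it by a trajectory with the same endpoints. Since the number of arcs is bounded, the claim follows.

The increasing sequence $(\F_j)$ stabilizes. Let $\Delta$ be the final distribution. It is involutive, and the cone $K+\Delta$ is polyhedral, hence closed. Suppose that $v=\sum_f\mu_ff(y)+w$, with $\mu_f\ge0$ and $w\in\Delta(y)$, and that $-v\in K(y)+\Delta(y)$. Then every $f$ with $\mu_f>0$ lies in the final family, so $v\in\Delta(y)$. Thus $\Delta$ is the largest subspace of $K+\Delta$. By \eqref{rec} and induction, $D_j\subset\Delta$ near $x$ for all $j\le n$. Since $x$ is free, $\Delta=TM$ near $x$, and the claim gives ST-local controllability at $x$.
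\end{proof}

\end{document}
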